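# The Computational Price of Convexity in Clustering: A √K Separation Threshold under the Planted Sparse Vector Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex clustering fits one centroid per data point by least squares and fuses the centroids with a convex penalty. We ask how little separation it can handle when the penalty is arbitrary, provided that it is fixed before seeing the data and that the program is solvable in polynomial time. One such penalty, suitably tuned, recovers every clustering that satisfies the Kumar–Kannan proximity condition, without being given the number $K$ of clusters.

Our main result is a converse. It concerns $n=\mathrm{poly}(K)$ points from $K$ equal-sized spherical Gaussians in $\mathbb R^d$, with $n\ge K^2d$ and $n$ polynomially below $(d/K)^2$. Assume that detecting a sparse vector planted in a random subspace is hard. Then polynomial-time penalties invariant under relabelings and isometries need separation $\Omega(\sqrt K)$ to recover the clusters at inverse-polynomial resolution, and $O(\sqrt K)$ suffices. On the same class of instances, separation $O(\sqrt{\log K})$ is enough both for a non-convex polynomial-time algorithm and for a convex penalty with no limit on running time. Under the same hypothesis, the $\sqrt K$ barrier also holds for estimating the centers in mean square, with no invariance assumption.

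## 1. Introduction

Convex formulations of clustering are attractive because their answer is unique and does not depend on an initialization. Given a data matrix $X\in\mathbb R^{n\times d}$ with rows $x_i$, they compute

$$U(X)=\arg\min_U\ \tfrac12\|X-U\|_F^2+\Omega(U)\tag{1}$$

and group the points whose rows $u_i$ coincide. The best known choice is the sum-of-norms (SON) penalty $\Omega(U)=\lambda\sum_{i<j}\|u_i-u_j\|$ (Pelckmans et al., 2005; Hocking et al., 2011; Lindsten et al., 2011).

Panahi et al. (2017) proved a general recovery theorem for SON and compared it with the proximity condition of Kumar & Kannan (2010), which covers Gaussian mixtures and planted partitions. Behind this comparison lies a basic question: can a convex program of the form (1) cluster as well as the best efficient algorithms? SON itself cannot, since it needs separation of order $\sqrt d$ on Gaussian mixtures. That leaves open whether some other penalty can.

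We answer this question under a hardness hypothesis. A suitable penalty does attain the proximity condition, which for balanced Gaussian mixtures requires separation $O(\sqrt K)$. In the regime (6) below, no efficiently solvable invariant penalty does better. The following separations hold for one class of spherical Gaussian mixtures in that regime.

| | Polynomial time | Unlimited time |
|---|---|---|
| Program (1), invariant convex penalty | $\Theta(\sqrt K)$ | $O(\sqrt{\log K})$ |
| Any method | $O(\sqrt{\log K})$ | $O(\sqrt{\log K})$ |

Only the lower bound in the top left cell is conditional. It arises when convexity and efficiency are required together.

The reason is that solving (1) accomplishes more than recovery. The minimizer is at least as close to the data as each of its rotated and relabeled copies. We show that a clustered minimizer therefore certifies that the noise hides no further cluster of comparable strength. Such certificates are believed to be hard to produce, and a non-convex algorithm does not have to produce them.

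Our contributions are as follows.

- We give a tractable penalty that recovers clusters under the proximity condition and does not use $K$ (Theorem 1).
- We reduce a certification problem for Gaussian noise to convex clustering with any tractable invariant penalty (Theorem 3). The reduction is unconditional, and it allows an oracle to choose the best of polynomially many penalties.
- We deduce the table above in regime (6), assuming the planted sparse vector hypothesis (Theorem 2).
- Under the same assumptions we remove both invariance and exact fusion. For random orthogonal centers at separation between $2$ and $o(\sqrt K)$, no tractable penalty asymptotically beats the zero estimator in mean square (Theorem 4).

## 2. Related Work

Sun et al. (2021) and Jiang et al. (2020) extended the recovery theorem of Panahi et al. (2017). Dunlap & Mourrat (2024) and Nguyen & Mamitsuka (2021) showed that SON clusters lie in disjoint balls around their means, which gives the $\sqrt d$ obstruction. These negative results concern one particular penalty.

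Our upper bounds adapt known ideas. The penalty in Section 3 has the variational form of the cluster norm of Jacob et al. (2008). It uses the constraints of Peng & Wei (2007), with a trace term in place of $K$ as in Royer (2017). Its dual certificate follows Iguchi et al. (2017) and Li et al. (2020). The latter proved that the Peng–Wei relaxation is exact under the proximity condition used here, with a better constant and with $K$ known. Our two benchmarks are versions of exact $K$-means (Even et al., 2024) and of the spectral method of Vempala & Wang (2004). With polynomially many samples, Liu & Li (2022) reach separation $(\log K)^{1/2+c}$ in polynomial time for arbitrary centers.

The new part is the lower bound. Proving certification hard by planting an undetectable structure is an idea from Bandeira et al. (2020; 2021) and Ding et al. (2021). Our step is to show that every successful penalty yields a certifier or a test, even if it is not a relaxation of any clustering objective.

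Two other barriers are related. Diakonikolas et al. (2023) prove a statistical query lower bound at separation of order $\sqrt K$ for Gaussians with unknown covariance. Our instances are spherical and easy to cluster. Celentano & Montanari (2022) prove a barrier for convex penalties in regression that holds regardless of running time. Our barrier disappears when running time is unrestricted.

## 3. Cluster Recovery

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $J=\mathbf 1\mathbf 1^T/n$. A partition $\mathcal V=\{V_1,\dots,V_K\}$ of $[n]$, with $K\ge2$, has sizes $n_a$ and means $c_a$. Let $P$ be the orthogonal projection that averages rows within clusters. The residual matrix $E=(I-P)X$ has rows $e_i$ and blocks $E_a$.

**Definition 1.** A matrix $U$ *perfectly recovers* $\mathcal V$ if $u_i=u_j$ exactly when $i$ and $j$ share a cluster. More weakly, it *recovers a non-trivial coarsening with resolution* $\tau>0$ if $U=PU$ and some two rows of $U$ are at distance at least $\tau$.

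**Definition 2.** A *penalty* is a closed proper convex function on $\mathbb R^{n\times d}$ that does not depend on $X$. It may depend on the model parameters. It is *invariant* if it is unchanged by permuting the rows and by applying a common Euclidean isometry to them. A *path* is a list of $n^{O(1)}$ penalties.

A penalty or path is *tractable* if an algorithm computes each minimizer (1) to Frobenius accuracy $\eta$ in time $\mathrm{poly}(n,d,1/\eta)$, for every $X$ with $\|X\|_F\le n$.

For example, SON on a polynomial grid of values of $\lambda$ is a tractable invariant path. As usual for average-case reductions, algorithms may use real arithmetic and sample Gaussians.

**Definition 3.** Let $\mathcal Z$ be a compact convex set of positive semidefinite $n\times n$ matrices with $Z\mathbf 1=\mathbf 1$, closed under relabeling. For $t>0$ and $\rho\ge0$, set

$$\Omega_{\mathcal Z,t,\rho}(U)=\frac1{2t}\min\big\{\langle Y,ZY\rangle+\rho\operatorname{tr}Z:\ Z\in\mathcal Z,\ ZY=t(I-J)U\big\}.\tag{2}$$

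Let $\mathcal Z_+=\{Z\succeq0:\ Z_{ij}\ge0,\ Z\mathbf 1=\mathbf 1\}$.

The function (2) is a partial minimum of the jointly convex matrix-fractional function, so it is an invariant penalty. With $\bar X=(I-J)X$, eliminating $U$ from (1) leaves

$$\min_{Z\in\mathcal Z}\ \frac t2\langle\bar X,(Z+tI)^{-1}\bar X\rangle+\frac{\rho}{2t}\operatorname{tr}Z,\qquad U=JX+Z(Z+tI)^{-1}\bar X.$$

For $\mathcal Z=\mathcal Z_+$, $t=n$ and polynomially bounded $\rho$, the ellipsoid method solves this in polynomial time. By strong convexity of (1), an objective error of $\eta^2/2$ gives accuracy $\eta$ in $U$. So this penalty is tractable.

**Lemma 1.** *Let $W=E+\frac t{1+t}(P-J)X$. If $P$ maximizes $\langle W,ZW\rangle-\rho\operatorname{tr}Z$ over $\mathcal Z$, then the solution of (1) with penalty (2) is*

$$U=JX+\tfrac1{1+t}(P-J)X.\tag{3}$$

*Proof.* Let $(Z,Y)$ be feasible in (2) for some $U'$. Since $Z\succeq0$ and $JW=0$,

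$$\langle Y,ZY\rangle\ge2\langle W,ZY\rangle-\langle W,ZW\rangle=2t\langle W,U'\rangle-\langle W,ZW\rangle.$$

Hence $\Omega(U')\ge\langle W,U'\rangle-(\langle W,PW\rangle-\rho\operatorname{tr}P)/2t$. The pair $(P,W)$ gives equality at the matrix $U$ in (3). Thus $X-U=W\in\partial\Omega(U)$. ∎

For distinct means, define the margins and the noise level by

$$\ell_{ab}=\|c_b-c_a\|-2\max_{i\in V_a}\frac{\langle e_i,c_b-c_a\rangle}{\|c_b-c_a\|},\qquad s^2=\sum_a\|E_a\|^2.$$

**Theorem 1.** *Suppose that $\rho>0$, $\rho\ge3s^2$, and*

$$\ell_{ab}\ge3\sqrt{\rho\,(1/n_a+1/n_b)}\quad\text{for all }a\ne b.\tag{4}$$

*Then (1) with penalty $\Omega_{\mathcal Z_+,n,\rho}$ has the solution (3), and so perfectly recovers $\mathcal V$.*

*Proof.* We verify the condition of Lemma 1. Fix $a\ne b$ and put $q^2=\rho(1/n_a+1/n_b)$, so that $q^2\ge12s^2/n$. The matrix $W$ has residuals $e_i$, and the difference of its two means is $\delta=\frac n{n+1}(c_b-c_a)$. The maximum in the definition of $\ell_{ab}$ lies in $[0,s]$. The margin of $W$ therefore satisfies

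$$\|\delta\|\ge\ell'_{ab}\ge\frac{n\ell_{ab}-2s}{n+1}\ge2q-\frac q{2\sqrt3}>\sqrt2\,q.$$

Set $g=\|\delta\|^2-q^2\ge\|\delta\|^2/2$. For $i\in V_a$ and $j\in V_b$, define

$$B_{ij}=\frac{(g-2\langle e_i,\delta\rangle)(g+2\langle e_j,\delta\rangle)}{2g},\qquad T_{ab}=I-\frac{2\delta\delta^T}{g}.$$

The first factor of $B_{ij}$ is at least $\|\delta\|\ell'_{ab}-q^2>0$, and the second is positive by symmetry. Also $\|T_{ab}\|\le3$. Within a cluster, set $B_{ij}=0$ and $T_{aa}=I$.

Let $H_{ij}=e_i^TT_{ab}e_j$ and $\beta_i=\|e_i\|^2+\rho/n_a$. Expanding the square gives

$$\tfrac12\|w_i-w_j\|^2+\rho I_{ij}=\tfrac12(\beta_i+\beta_j)+B_{ij}+\big(\rho(I-P)-H\big)_{ij}.\tag{5}$$

For $\xi\in\mathbb R^n$ and $y_a=\sum_{i\in V_a}\xi_ie_i$, the Cauchy–Schwarz inequality gives

$$\xi^TH\xi\le3\Big(\sum_a\|y_a\|\Big)^2\le3s^2\|(I-P)\xi\|^2.$$

So $\rho(I-P)-H\succeq0$. Pairing (5) with $Z\in\mathcal Z_+$ now yields

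$$\|W\|_F^2-\langle W,ZW\rangle+\rho\operatorname{tr}Z\ge\sum_i\beta_i.$$

Equality holds at $Z=P$, because $HP=0$ and $\langle B,P\rangle=0$. ∎

### 3.1. Comparison with Center Separation Conditions

The Kumar–Kannan condition requires $\ell_{ab}\ge cK(n_a^{-1/2}+n_b^{-1/2})\|E\|$ for a large constant $c$. Since $s\le\sqrt K\|E\|$, it implies (4) for an interval of values of $\rho$, with a factor $\sqrt K$ to spare. Theorem 1 therefore covers the mixture and planted partition models that satisfy that condition.

#### 3.1.1. Mixtures of Gaussians

A *balanced mixture* has $n=Km$ independent points, of which $m$ are drawn from each $N(\mu_a,I_d)$. We use two classes:

- $\mathcal M(\Delta)$ consists of the balanced mixtures with $\|\mu_a-\mu_b\|\ge\Delta$ for all $a\ne b$.
- $\mathcal M_0(\Delta)\subset\mathcal M(\Delta)$ consists of those whose centers span at most $\lceil10^4\Delta^2\rceil$ dimensions.

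We work along sequences for which, with a fixed $\epsilon_0>0$,

$$K\to\infty,\qquad K^2d\le n\le K^{O(1)},\qquad d\ge Kn^{1/2+\epsilon_0}.\tag{6}$$

An example is $d=K^6$ and $n=K^8$. In this regime $d\ge K^4$ and $\log n=\Theta(\log K)$.

**Planted sparse vector hypothesis.** *Let $p\to0$, $d'\le n$ and $pd'\ge n^{1/2+\Omega(1)}$. No randomized polynomial-time test distinguishes the following two laws of $A\in\mathbb R^{n\times d'}$ with error probability $o(1)$.*

- *Null: $A$ is standard Gaussian.*
- *Planted: $A=[w,g_2,\dots,g_{d'}]Q$. The $g_j$ are standard Gaussian and $Q$ is a uniformly random orthogonal matrix. Each entry of $w$ is $N(0,1/p)$ with probability $p$ and zero otherwise. All choices are independent.*

This is Problem 1.6 of Mao & Wein (2021), rescaled. They prove that low-degree polynomial tests fail in this range. Sharpening Hopkins et al. (2016), they also give a spectral algorithm for $pd'\ll\sqrt n$.

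We use only $p=16/K$ and $d'=d-K$. Then $\Pr(w_i\ge\sqrt K/4)>2.5/K$. By Chebyshev's inequality, with probability $1-o(1)$,

$$\#\{i:w_i\ge\sqrt K/4\}\ge m,\qquad\Big|\sum_iw_i\Big|\le m,\qquad\|w\|^2\le2n.\tag{7}$$

**Theorem 2.** *Assume (6). There is an absolute constant $C_*$ for which the following hold. Recovery on a class means recovery with probability $1-o(1)$, uniformly over that class.*

1. *If $\Delta\ge23\sqrt K$, a tractable invariant penalty perfectly recovers the clusters on $\mathcal M(\Delta)$.*
2. *If $\Delta\ge33\sqrt{\log n}$, an invariant penalty perfectly recovers the clusters on $\mathcal M(\Delta)$.*
3. *A polynomial-time algorithm recovers the clusters on $\mathcal M_0(\Delta)$ if $\Delta\ge C_*\sqrt{\log n}$, and on $\mathcal M(\Delta)$ if $\Delta\ge C_*(K\log n)^{1/4}$.*
4. *Assume the planted sparse vector hypothesis, and let $\sqrt{\log n}\le\Delta\le\sqrt K/200$. No tractable invariant path recovers even a non-trivial coarsening with resolution $n^{-O(1)}$ on $\mathcal M_0(\Delta)$. This holds even if the best member of the path is chosen after seeing the data and the true partition.*

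*In parts 1 and 2, distinct centroids are at distance at least $1/n$.*

Part 4 is proved in Section 4. We use two standard facts.

- The singular values of a $p\times q$ standard Gaussian matrix with $p\ge q$ lie within $\sqrt q+x$ of $\sqrt p$, except with probability $2e^{-x^2/2}$.
- If $0\preceq A\preceq I$ and $g$ is standard Gaussian, then $g^TAg-\operatorname{tr}A$ lies in $[-2\sqrt{x\operatorname{tr}A},\ 2\sqrt{x\operatorname{tr}A}+2x]$. Each side fails with probability at most $e^{-x}$ (Laurent & Massart, 2000).

*Proof of parts 1–3.* Write $X=C+G$, where $C$ contains the true centers and $G$ is standard Gaussian. The matrices $PX$ and $E=(I-P)G$ are independent. Except with probability $Ke^{-m/8}$, all $\|c_a-\mu_a\|\le1$. The claim about distinct centroids will follow from this and (3).

*Part 1.* With probability $1-o(1)$, all $\|E_a\|\le3\sqrt m$, so $s^2\le9n$. Conditioning on $PX$ and taking a union bound gives $\ell_{ab}\ge\Delta-2-6\sqrt{\log n}$ with probability $1-o(1)$. For $\rho=27n$, the right side of (4) is $3\sqrt{54K}<22.1\sqrt K$. So Theorem 1 applies.

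*Part 2.* Let $\mathcal Z$ be the convex hull of the projections $P'$ of all partitions into $K$ equal parts, and take $\rho=0$. For later use, we allow any $t\in(0,1]$ with $t\Delta\ge33\sqrt{\log n}$. We show that (3) holds with probability at least $1-1/n$.

Condition on $PX$. In Lemma 1 we have $W=C'+E$, where the distinct rows of $C'$ are at distance at least $\Delta'=(t\Delta-2)/2\ge\sqrt{240\log n}$. For $P'\ne P$, put $H=(I-P')C'$. Then

$$\|PW\|_F^2-\|P'W\|_F^2=\|H\|_F^2+2\langle E,H\rangle-\|P'E\|_F^2.\tag{8}$$

Let $N_{ab}=|V_a\cap V'_b|$, $q_a=m-\sum_bN_{ab}^2/m$ and $q=\sum_aq_a=m\operatorname{tr}(P'(I-P))$. Expressing the variance within each $V'_b$ through pairwise distances gives $\|H\|_F^2\ge\Delta'^2q/2$.

Let $j\ge1$ be the least number of points that must be relabeled to obtain $P'$ from $P$. Note that $q_a\ge m-\max_bN_{ab}$. Match each $V_a$ to the part containing a strict majority of it, if there is one; this matching is injective. Every unmatched $V_a$ has $m\le2q_a$. Hence $j\le2q$.

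Take $x=4j\log n\le8q\log n$. Except with probability $2n^{-4j}$,

$$2\langle E,H\rangle\ge-\tfrac12\|H\|_F^2-4x,\qquad\|P'E\|_F^2\le2dq/m+3x.$$

Then (8) is at least $q(\Delta'^2/4-56\log n-2)>0$. At most $n^{2j}$ partitions have a given value of $j$. A union bound and Lemma 1 finish the proof.

*Part 3.* Let $r\le K$ be an upper bound on the dimension spanned by the centers. For each pair $i,j$, let $X'=C'+G'$ consist of the other $n-2$ rows. Let $\Pi$ project onto its top $r$ right singular vectors. Put $i$ and $j$ together if

$$\|\Pi(x_i-x_j)\|^2\le2r+\Delta^2/4,$$

and output the connected components.

Let $Q$ project onto a fixed $r$-dimensional space containing the columns of $C'$. Then

$$X'^TX'=X'^TQX'+G'^T(I-Q)G'.$$

Except with probability $4e^{-d}$, we have $\|QG'\|=O(\sqrt d)$, and the last matrix is within $\zeta=O(\sqrt{nd})$ of $(n-2-r)I$. The first matrix on the right has rank at most $r$, so the $(r+1)$-st eigenvalue of $X'^TX'$ is at most $n-2-r+\zeta$.

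Every unit vector $f\in\ker\Pi$ therefore has $\|QX'f\|^2\le2\zeta$. This gives $\|C'f\|^2=O(\sqrt{nd})=O(m)$. Each center occurs at least $m-2$ times in $C'$, so $\|(I-\Pi)\mu_a\|=O(1)$.

For $i\in V_a$ and $j\in V_b$, the number $\ell=\|\Pi(\mu_a-\mu_b)\|$ is thus zero if $a=b$, and at least $0.9\Delta$ otherwise. Since $\Pi$ is independent of $x_i$ and $x_j$, with probability $1-n^{-4}$,

$$\big|\,\|\Pi(x_i-x_j)\|^2-2r-\ell^2\big|=O\big(\ell\sqrt{\log n}+\sqrt{r\log n}+\log n\big).$$

So all decisions are correct with probability at least $1-1/n$, once $\Delta^2$ exceeds a large multiple of $\sqrt{r\log n}+\log n$. The two claims follow by taking $r=\min(K,\lceil10^4\Delta^2\rceil)$ and $r=K$. ∎

**Remark 1.** Part 4 needs some hardness assumption. If $\mathrm P=\mathrm{NP}$, one can optimize linear functions over the set $\mathcal Z$ of part 2, and that penalty becomes tractable.

## 4. Certification Algorithm

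**Definition 4.** A matrix with $n$ rows $a_i$ has an *$h$-tail* if there is a unit vector $\theta$ with $\langle a_i,\theta\rangle\ge h$ for at least $n/K$ indices $i$.

For a Gaussian matrix with $n\gg d$, the spectral norm and Chebyshev's inequality rule out tails beyond $(1+o(1))\sqrt K$. By (7), the planted matrix has a $\sqrt K/4$-tail. Under the hypothesis, then, no efficient certificate improves on Chebyshev's inequality by a factor of four. We show that a good penalty would give such a certificate.

Fix a balanced mixture, a tractable invariant path and a resolution $\tau=n^{-O(1)}$. Let $\mathcal L$ be the linear space of matrices $W$ with $PW=W$ and $JW=0$ whose last $d-K$ columns vanish.

---

**Algorithm 1** Certification by convex clustering

**Input:** $A\in\mathbb R^{n\times(d-K)}$.

1. Draw a sample from the mixture and subtract its mean. Rotate it, by a matrix depending only on the cluster means, so that these means lie in the first $K$ coordinates.
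2. Shuffle the rows of $A$ uniformly. Reject if a row of $PA$ has norm above $1$.
3. Form $X$ by overwriting the last $d-K$ columns of the sample with $(I-P)A$. Reject if $\|X\|_F>n$.
4. For each penalty on the path, compute $\hat U$ within $\eta=\tau/(30n)$ of $U(X)$. Let $W$ be the orthogonal projection of $\hat U$ onto $\mathcal L$.
5. Accept if some penalty gives $\|\hat U-W\|_F\le\eta$ and $\|W\|_F\ge\tau/2$. Otherwise reject.

---

### 4.1. Correctness Analysis

**Theorem 3.** *Let $K\to\infty$, $d\ge K^2$ and $n\ge K^2d$. Suppose that the $K\times d$ matrix of centers has spectral norm at most $L\le\sqrt K$. Suppose also that, with probability $1-o(1)$, some member of the path recovers a non-trivial coarsening with resolution $\tau$. Then Algorithm 1 runs in polynomial time and*

1. *accepts a standard Gaussian $A$ with probability $1-o(1)$;*
2. *rejects every $A$ that has a $(7L+9)$-tail with probability $1-o(1)$, uniformly in $A$.*

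The difficulty is that we know nothing about the fitted centroids. They may be tiny, badly conditioned, or far from the true centers. The next lemma handles all such configurations at once, by averaging $K$ competing solutions built from the polar factor of the centroid matrix.

**Lemma 2.** *Let all clusters have size $m$. Let $S$ contain exactly $k$ points of each cluster, with $m/3\le Kk\le m/2$. Let $y_a$ and $z_a$ be the means of the data over $V_a\cap S$ and $V_a\setminus S$. Assume that:*

- *a unit vector $\theta$, vanishing on the first $K$ coordinates, satisfies $\langle y_a,\theta\rangle\ge h$ and $\langle z_a,\theta\rangle\le0$ for all $a$;*
- *the two $K\times K$ matrices formed by the first $K$ coordinates of the $y_a$ and of the $z_a$ have norm at most $L$.*

*Suppose that $W\in\mathcal L$ satisfies*

$$\langle X,TWO^T\rangle\le\langle X,W\rangle+\epsilon\tag{9}$$

*for all permutation matrices $T$ and orthogonal matrices $O$. Then $(h-7L)\|W\|_F\le3K\epsilon/\sqrt m$.*

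*Proof.* We may assume $h>7L$. By bilinearity, (9) extends to averages of permutation matrices. It also extends to all $O$ with $\|O\|\le1$, since these are averages of orthogonal matrices.

Let $v_a$ be the row of $W$ on $V_a$, so $\sum_av_a=0$. Take a singular value decomposition $Q_1\Sigma Q_2^T$ of the matrix with rows $v_a$, keeping only positive singular values. Let $f_a$ be the rows of $Q_1Q_2^T$. Put $R=Q_2Q_2^T$, $\nu=\operatorname{tr}\Sigma$ and $\nu_a=\langle f_a,v_a\rangle$. Then

$$\|f_a\|\le1,\quad\sum_af_a=0,\quad\sum_af_af_a^T=R,\quad\nu_a\ge0,\quad\sum_a\nu_a=\nu.$$

The vectors $v_a$ and $f_a$ lie in the range of $R$, which is supported on the first $K$ coordinates. By duality of the spectral and nuclear norms,

$$\sum_a\langle y_a,v_a\rangle\le L\nu,\qquad\sum_a\langle z_a,v_a\rangle\le L\nu,\qquad\text{and hence }\langle X,W\rangle\le mL\nu.\tag{10}$$

*Turning one centroid toward $\theta$.* Define $O_a=R+(\theta-f_a)f_a^T$. Since $R\theta=0$,

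$$\|O_ax\|^2=\|Rx\|^2-(1-\|f_a\|^2)\langle f_a,x\rangle^2\le\|x\|^2.$$

Moreover $\sum_aO_a=(K-1)R$ and $O_av_a=v_a+\nu_a(\theta-f_a)$.

*Assigning that centroid to $S$.* Choose a uniformly random injection from $S$ into $V_a\setminus S$, and exchange the matched rows of $W$. Let $W^{(a)}$ be the expected result. The rows of $W$ average to zero over $S$. So $W^{(a)}$ equals $v_a$ on $S$, equals $(1-\frac{Kk}{m-k})v_a$ on $V_a\setminus S$, and agrees with $W$ elsewhere. Consequently

$$\langle X,W^{(a)}O_a^T\rangle=\langle X,WO_a^T\rangle+Kk\,\langle\bar y-z_a,O_av_a\rangle-k\sum_b\langle y_b,O_av_b\rangle,$$

where $\bar y=\frac1K\sum_by_b$.

*Summing over $a$.* The first terms sum to $(K-1)\langle X,W\rangle$. By (10), the last terms sum to at least $-KkL\nu$. For the middle terms, we have $\langle\bar y-z_a,\theta\rangle\ge h$ and $\langle\bar y-z_a,f_a\rangle\le2L$. Together with $\sum_av_a=0$ and (10), this gives

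$$\sum_a\langle\bar y-z_a,O_av_a\rangle\ge(h-3L)\nu.$$

Applying (9) to each $a$, we obtain

$$(K-1)\langle X,W\rangle+Kk(h-4L)\nu\le K\langle X,W\rangle+K\epsilon.$$

Since $\langle X,W\rangle\le mL\nu\le3KkL\nu$, it follows that $Kk(h-7L)\nu\le K\epsilon$. Finally, $Kk\ge m/3$ and $\nu\ge\|W\|_F/\sqrt m$. ∎

*Proof of Theorem 3.* The running time is polynomial by tractability.

*Part 1.* Let $A$ be Gaussian. Steps 2 and 3 reject with probability $o(1)$. The residual of a Gaussian sample is rotation invariant and independent of the cluster means. So $X$ has the same law as the centered and rotated sample of step 1. By invariance, with probability $1-o(1)$ some penalty gives $U=U(X)$ with $U=PU$ and $\|U\|_F\ge\tau/\sqrt2$.

This $U$ is the unique minimizer of $\frac12\|PX-U\|_F^2+\Omega(U)$ subject to $U=PU$. Negating the last $d-K$ columns of $U$ preserves that problem, so those columns vanish. Translation invariance gives $JU=JX=0$. Hence $U\in\mathcal L$. It follows that $\|\hat U-W\|_F\le\eta$ and $\|W\|_F\ge\tau/\sqrt2-\eta\ge\tau/2$, so the algorithm accepts.

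*Part 2.* Let $\theta$ witness the tail, padded with $K$ leading zeros. Put $k=\lfloor m/2K\rfloor$. By the Chernoff bound for sampling without replacement, the shuffle puts at least $k$ tail rows in every cluster, except with probability $Ke^{-m/8K}$. Choose $k$ of them from each cluster to form $S$. This choice does not depend on the sample of step 1.

If step 2 does not reject, then $\langle y_a,\theta\rangle\ge7L+8$. Each cluster of $X$ has mean zero in direction $\theta$, so $\langle z_a,\theta\rangle\le0$.

With probability $1-o(1)$, the matrix of cluster means has norm at most $L+3\sqrt{d/m}$. On the first $K$ coordinates, the matrix with rows $y_a-c_a$ has independent $N(0,1/k-1/m)$ entries. Its norm is at most $3\sqrt{K/k}=o(1)$ with probability $1-o(1)$. Also $z_a-c_a=-\frac k{m-k}(y_a-c_a)$. So the two assumptions of Lemma 2 hold with $h=7L+8$ and with $L+1$ in place of $L$.

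Suppose that the algorithm accepts, and let $U$ be the exact minimizer for the accepting penalty. The matrix $TUO^T$ has the same norm and the same penalty as $U$. Optimality therefore gives $\langle X,TUO^T\rangle\le\langle X,U\rangle$. Since $\|U-W\|_F\le2\eta$ and $\|X\|_F\le n$, inequality (9) holds with $\epsilon=4\eta n$. As $m\ge K^2$, Lemma 2 gives $\|W\|_F\le12\eta n<\tau/2$. This contradicts acceptance. ∎

*Proof of Theorem 2, part 4.* Let $r=\lceil10^4\Delta^2\rceil\le K$. Draw $K$ centers independently from $N(0,10^{-4}I_r)$ and pad them with zeros. With probability $1-o(1)$, their matrix has norm at most $L=0.03\sqrt K$. Except with probability $K^2e^{-r/16}=o(1)$, all their squared distances are at least $10^{-4}r\ge\Delta^2$. The resulting mixture then lies in $\mathcal M_0(\Delta)$.

Suppose a tractable invariant path succeeds on that class, and run Algorithm 1 with this mixture. For large $K$ we have $7L+9\le\sqrt K/4$. By Theorem 3 and (7), the algorithm accepts the null law and rejects the planted law, each with probability $1-o(1)$. This contradicts the hypothesis. ∎

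**Remark 2.** The obstruction is not special to random centers. It applies to every efficiently constructible configuration with $L\le0.03\sqrt K$. In particular, it applies to orthogonal centers of equal length with $\Delta\le\sqrt K/25$.

**Remark 3.** The resolution enters only through the accuracy $\eta$. If the solver runs in time polynomial in $\log(1/\eta)$, the same proof excludes resolution $2^{-\mathrm{poly}(n)}$.

## 5. Estimation without Invariance

In practice, one often solves (1) approximately and merges nearby centroids. One may also use a penalty that is not rotation invariant, such as $\ell_1$ fusion. We now show that, below $\sqrt K$, no tractable penalty even places the centroids near the true centers.

Let $\varepsilon_a$ be the $a$-th coordinate vector. Put $\delta=\Delta/\sqrt2$, and let $C_0$ have row $\delta\varepsilon_a$ on $V_a$. Let $\sigma$ act on matrices by a uniformly random row permutation and an independent uniformly random orthogonal map of $\mathbb R^d$. The signal is $C=\sigma C_0$. The zero estimator has squared error $\|C\|_F^2=n\delta^2$.

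**Theorem 4.** *Assume (6).*

1. *Assume the planted sparse vector hypothesis. Fix $\gamma\in(0,1)$, and let $2\le\Delta\le\gamma\sqrt K/2000$. No tractable penalty, invariant or not, satisfies along the sequence*

$$\mathbb E\|U(C+G)-C\|_F^2\le(1-\gamma)\,n\delta^2.\tag{11}$$

2. *If $\Delta\ge C_*(K\log n)^{1/4}$, then mean squared error $o(n\delta^2)$ is attained both by a polynomial-time estimator and by (1) with an invariant penalty.*

*Proof.* *Part 1.* Suppose that (11) holds. We build a test from the convex function

$$F(X)=\max_U\big\{\langle X,U\rangle-\tfrac12\|U\|_F^2-\Omega(U)\big\}.$$

Its gradient is the 1-Lipschitz map $U(X)$.

*Step 1: symmetrization.* Put $\bar F(X)=\mathbb E_\sigma F(\sigma X)$ and $\bar U=\nabla\bar F$. The function $\bar F$ is convex and is unchanged by row permutations and orthogonal maps. Its gradient is 1-Lipschitz. Write $X_0=C_0+G$. By Jensen's inequality,

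$$\mathbb E\|\bar U(X_0)-C_0\|_F^2\le(1-\gamma)n\delta^2.$$

The first $K$ columns play symmetric roles, so

$$\mathbb E\|\bar U(X_0)\|_F^2\le4n\delta^2,\qquad\mathbb E\|\bar U(X_0)\varepsilon_1\|^2\le4m\delta^2.\tag{12}$$

The mean $B=\mathbb E\bar U(X_0)$ is fixed by every symmetry of $C_0$. Its row on $V_a$ therefore has the form $\alpha\delta\varepsilon_a+\beta(\varepsilon_1+\dots+\varepsilon_K)$. Jensen's inequality again gives

$$(\alpha\delta+\beta-\delta)^2+(K-1)\beta^2\le(1-\gamma)\delta^2.$$

Hence $|\beta|\le\delta/\sqrt{K-1}$, and $\alpha\ge\gamma/3$ for large $K$.

*Step 2: the test.* Set $\epsilon=\gamma/96$ and $\Gamma=2\epsilon^2\delta m\sqrt K$. Given $A\in\mathbb R^{n\times(d-K)}$, use fresh Gaussian matrices to form $X_0$ and

$$X_A=C_0+\big[\,G_1\ \big|\ \epsilon A+\sqrt{1-\epsilon^2}\,G_2\,\big].$$

Declare "planted" if $\bar F(X_A)-\bar F(X_0)>\Gamma/2$. With $\xi$ uniform on $[0,1]$, this difference equals

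$$\mathbb E_{\sigma,\xi}\big\langle U\big(\sigma(X_0+\xi(X_A-X_0))\big),\ \sigma(X_A-X_0)\big\rangle.$$

Under both laws, $X_0$ and $X_A$ have Frobenius norm at most $n$ with probability $1-o(1)$. The Lipschitz property and (11) give $\|U(0)\|_F=O(n)$, so the integrand is then $O(n^2)$. Monte Carlo sampling with the solver therefore computes the difference to within $1$ in polynomial time, with failure probability $o(1)$.

*Step 3: the null law.* Here $X_A$ and $X_0$ have the same distribution. The Gaussian Poincaré inequality and (12) give $\operatorname{Var}\bar F(X_0)\le4n\delta^2$. Since $\Gamma^2/(n\delta^2)=4\epsilon^4m\to\infty$, both values of $\bar F$ lie within $\Gamma/8$ of $\mathbb E\bar F(X_0)$ with probability $1-o(1)$.

*Step 4: the planted law.* Condition on a vector $w$ satisfying (7). By invariance of $\bar F$, we may take $Q=I$. Choose a set $S$ of $m$ indices with $w_i\ge h:=\sqrt K/4$. Let $\pi$ be a permutation that exchanges $S\setminus V_1$ with $V_1\setminus S$ and fixes all other indices.

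Apply $\pi$ to the rows of $X_A$, and exchange columns $1$ and $K+1$. This puts the hidden set in the place of the first cluster and leaves $\bar F$ unchanged. The resulting matrix has the law of

$$X'=X_0+D-\kappa\,G\varepsilon_1\varepsilon_1^T,\qquad\kappa=1-\sqrt{1-\epsilon^2}\le\epsilon^2.$$

Here $D$ is deterministic. Column $1$ of $C_0+D$ is $\epsilon\,\pi w$, column $b$ is $\delta\mathbf 1_{\pi(V_b)}$ for $2\le b\le K$, and column $K+1$ is $\delta\mathbf 1_S$. The other columns vanish.

The entries of $D$ satisfy

$$\langle\mathbf 1_{V_1},D\varepsilon_1\rangle\ge(\epsilon h-\delta)m,\qquad\sum_{b=2}^K\langle\mathbf 1_{V_b},D\varepsilon_b\rangle=-\delta\,|S\setminus V_1|\ge-\delta m.$$

The sum of all entries in its first $K$ columns is $\epsilon\sum_iw_i-\delta m$, which is at most $2\delta m$ in absolute value. Our parameters give $\delta\le\epsilon h/6$ and $\alpha\ge32\epsilon$. So, for large $K$,

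$$\langle B,D\rangle\ge\alpha\delta m(\epsilon h-2\delta)-\frac{2\delta^2m}{\sqrt{K-1}}\ge\alpha\delta m(\epsilon h-3\delta)\ge2\Gamma.$$

On the other hand, (12) and Cauchy–Schwarz give

$$\kappa\,\mathbb E\langle\bar U(X_0)\varepsilon_1,G\varepsilon_1\rangle\le\epsilon^2\cdot2\delta\sqrt m\cdot\sqrt n=\Gamma.$$

By convexity, $\bar F(X')\ge\bar F(X_0)+\langle\bar U(X_0),X'-X_0\rangle$. Taking expectations yields

$$\mathbb E\bar F(X')\ge\mathbb E\bar F(X_0)+\Gamma.$$

Finally, $\mathbb E\|X'-X_0\|_F^2=O(n\delta^2)$ by (7). The Poincaré inequality, the Lipschitz property and (12) then give

$$\operatorname{Var}\bar F(X')\le\mathbb E\|\bar U(X')\|_F^2=O(n\delta^2)=o(\Gamma^2).$$

So the test declares "planted" with probability $1-o(1)$. Together with Step 3, this contradicts the hypothesis.

*Part 2.* For the first estimator, average the data over the clusters found in part 3 of Theorem 2. For the second, use the penalty from part 2 of that theorem with $t=K^{-1/8}$.

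Except with probability $1/n$, these estimators equal $PX$ and (3) respectively. Their error is then at most $t\|C\|_F+\|PG\|_F$, and $\mathbb E\|PG\|_F^2=Kd=o(n)$. Both estimators always have Frobenius norm at most $\|X\|_F$. Since $\|G\|_F^2$ has an exponentially small tail above $2nd$, the exceptional event contributes $O(d+\delta^2)=o(n\delta^2)$. ∎

## 6. Conclusions

A tractable convex penalty can attain the proximity condition without knowing the number of clusters. Under the planted sparse vector hypothesis and in regime (6), the resulting $\sqrt K$ separation is optimal among tractable invariant penalties. The same barrier applies to mean-square estimation with any tractable penalty. Dropping either convexity or efficiency removes it.

The lower bounds concern least squares with penalties chosen before seeing the data. They do not cover other loss functions or similarity weights computed from the data. This suggests that weights, or a preliminary projection, supply something that a better fixed penalty cannot.

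The sharp threshold for $n$ beyond $(d/K)^2$ is not determined here. Theorem 3 remains valid in that range, so any hardness result for certifying tails there would give a corresponding limit on convex clustering.
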